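# Naive Monte Carlo Is Optimal for High-Dimensional Convex Rare Events, Even with Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing a safety-critical system in simulation requires estimating the probability $p$ of a rare failure. Recent methods use simulator gradients in the hope of a cost polylogarithmic in $1/p$. We determine the best dimension-free cost in a setting that looks ideal for them: the environment has a log-concave distribution, the safety score is smooth and strongly convex, and the simulator returns derivatives of all orders. In sufficiently high dimension, estimating $p$ to relative error $\varepsilon$ takes $\Theta(1/(p\varepsilon^2))$ simulator calls in the worst case, and drawing one typical failure takes $\Theta(1/p)$. Naive Monte Carlo is therefore minimax optimal up to a universal constant. By contrast, finding some failure takes $O(\log(1/p))$ calls in every dimension.

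## 1 Introduction

An autonomous system is deployable only if it fails very rarely, and this rarity makes its failure rate hard to measure. In simulation, one draws an environment $X$ from a known distribution $P_0$ on $\mathbb R^d$, computes a safety score $f(X)$, and asks for

$$p(f):=P_0(f(X)\le 0). \tag{1}$$

Simulator calls dominate the cost. Naive Monte Carlo needs about $1/(p(f)\varepsilon^2)$ of them to reach relative error $\varepsilon$.

Sinha, O'Kelly, Tedrake and Duchi [1] proposed to lower this cost using $\nabla f$. Their neural bridge sampler runs gradient-based Markov chains along a ladder of distributions that ends in the failure set. If the chains are well mixed and neighboring distributions overlap, its cost scales as $\log^2(1/p)/\varepsilon^2$, with no explicit dependence on $d$. This leaves a basic question: can any method turn gradient access into such a guarantee without assuming mixing?

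For arbitrary $f$, a small failure region can simply be hidden. The meaningful test case is convex $f$ with log-concave $P_0$. There is then a single failure mode, and every distribution on the ladder of [1] is log-concave.

In this case *falsification*, or finding one failure, is easy. Query the centroid of $P_0$ restricted to the remaining region, and cut along the gradient [5]. Each cut removes at least a $1/e$ fraction of the remaining mass [6], so $O(\log(1/p))$ calls suffice in any dimension. Estimation is possible with a number of calls polynomial in $d$ and $\log(1/p)$ [7–9]. It is natural to expect that gradients remove the dimension from estimation too. We prove that they do not.

| Task (convex $f$, log-concave $P_0$, all derivatives) | Dimension-free cost |
|---|---|
| Find a failure (classical) | $O(\log(1/p))$ |
| Sample a typical failure (Theorem 1) | $\Theta(1/p)$ |
| Estimate $p$ to relative error $\varepsilon$ (Theorem 1) | $\Theta(1/(p\varepsilon^2))$ |

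**Contributions and outline.** Section 2 constructs a random convex function on which using a gradient to satisfy one constraint hides the later constraints. Section 3 states the lower bounds and derives them from four propositions, which are proved in the appendices. The bounds hold for *every* log-concave $P_0$ of sufficiently high dimension, and against all adaptive randomized algorithms with unlimited computation. The required dimension is finite but very large, and we do not quantify it.

### 1.1 Related Work

**Safety evaluation.** Subset simulation, multilevel splitting and bridge sampling [3, 4, 1] have polylogarithmic cost when their intermediate distributions can be sampled. Arief et al. [2] show that black-box variance reduction can underestimate a failure probability without warning, and they obtain certified bounds for monotone failure sets. Our result applies to all estimators and needs only one convex failure mode.

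**Sampling techniques and volume estimation.** Algorithms for convex volume and log-concave integration have cost polynomial in $d$ [7–9]. Gopi, Lee and Liu [10] sample a Gaussian reweighted by $e^{-F}$, for convex $G$-Lipschitz $F$, with $\tilde O(G^2)$ evaluations. This depends on the steepness of the barrier $F$, which $p$ does not control. Lower bounds for volume and log-concave sampling such as [11, 12] are stated in terms of dimension and conditioning. They do not exclude a cost polylogarithmic in $1/p$. Vence-Nogueira [13] determines the dimension-free cost of sampling Lipschitz reweightings of a Gaussian from function values. That lower bound hides a cap and is not convex.

**Lower-bound techniques.** The closest argument is that of Zhou and Suzuki [14], who show that well-conditioned log-concave sampling needs $\exp(\Omega(\log^{1/3}d))$ gradient queries. They use a hierarchy of gates in which passing one gate requires two separated passes of the previous one. Our counting argument has the same shape. Their gates are perturbations whose nonconvexity is absorbed by a quadratic potential. Here the event itself must be convex, and each gate must raise the cost by almost exactly the factor by which it lowers the probability. We also use random polytopes in the spirit of Nazarov [15], Poisson representations of max-stable fields [16], their simulation by extremal functions [17], and sequential Gaussian conditioning [18].

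## 2 Proposed approach

The failure set is essentially an intersection of $S+1$ convex *gates*. Each of the first $S$ rejects a fraction $\eta$ of environments, and the last carries the unknown parameter. The simulator reports only the first violated gate. Each gate varies over much longer distances than the gates before it, so retrying it at a new location discards all earlier work. This multiplies the cost by about $1+\eta$ per gate.

A gradient threatens this plan, since a short gradient step can repair one gate without disturbing the others. We therefore build gate $s$ from a *signal* $A_s$ and a *tracer* $B_s$. A gradient step lowers the tracer long before it moves the signal. The later gates also contain the tracer, so they become slack and reveal nothing. A *control* $C_s$ and a family of *caps* prevent the algorithm from restoring the tracer.

**Parameters.** Call $P_0$ *admissible* if, after an invertible affine change of coordinates,

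$$\mathbb EX=0,\qquad \operatorname{Cov}X=I/d,\qquad \operatorname{Var}|X|^2\le d^{-0.9}. \tag{2}$$

We work in these coordinates. For large $d$, all product distributions with uniformly bounded kurtosis are admissible. So are all log-concave densities, because isotropic ones have Poincaré constant $d^{o(1)}$ [19].

Fix $p,\varepsilon\in(0,1/10]$ and a query budget $T$. Put

$$L=\log\frac1{3p},\qquad S=\lceil4L^2\rceil,\qquad \eta=1-e^{-L/S},$$

so that $(1-\eta)^S=3p$ and $S\eta^2\le1/4$. With $\Phi$ the standard normal distribution function, let $z_s=\Phi^{-1}(1-\eta)$ for $s\le S$. The unknown parameter is $z_{S+1}=\theta\in\{0,3\varepsilon\}$.

We use auxiliary parameters

$$M\ll D\ll H\ll d\ll W\ll 1/\mu\ll1/\iota,$$

each sufficiently large in terms of those before it, with $M$ an integer. Only the last three depend on $P_0$. The notation $o(1)$ refers to this iterated limit and is uniform over algorithms. "With high probability" means with probability $1-o(1)$. Constants in $O(\cdot)$ depend only on $p,\varepsilon,T$ unless we say otherwise. Set

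$$\omega=M^{-2},\quad b_s=M^{5(S+2-s)},\quad Q=Mb_1,\quad \Gamma=Q^2,\quad R=d^{1/5},\quad \chi(x)=\tfrac{R^2}{2}(|x|^2-1).$$

**Convex random fields.** For $1\le s\le S+1$ we take independent fields $A_s,B_s,C_s$ with frequencies

$$r_{A_s}=\Gamma^{4(S+2-s)},\qquad r_{B_s}=r_{C_s}=\Gamma r_{A_s}.$$

Each field $N$ has a Poisson$(D)$ number of independent *features* $g_i\sim\mathcal N(0,I_d)$, indexed by $i\in I_N$. With $Z$ a standard normal variable, define

$$N(x)=\frac1\omega\Big(\sum_{i\in I_N}\phi_N(\langle g_i,x\rangle)-D\,\mathbb E\phi_N(Z)\Big),\qquad \phi_N(y)=\log(1+a_Ne^{r_Ny}),$$

where $a_N=\omega D^{-1/2}e^{-r_N^2}$. For unit vectors $v,v'$ and a standard Gaussian vector $h$,

$$Da_N^2\,\mathbb E\,e^{r_N\langle h,v+v'\rangle}=\omega^2k_N(\langle v,v'\rangle),\qquad k_N(\rho):=e^{r_N^2(\rho-1)}. \tag{3}$$

Thus $N$ is convex, while at fixed points of the unit sphere it resembles a Gaussian field with covariance $e^{-r_N^2|v-v'|^2/2}$. Let $G$ be the matrix whose rows are all the features.

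**Gates and caps.** There is one cap for each field $N$ and one gate for each $s$. These *constraints* have log-rates

$$\Psi_N=\omega N+\frac\chi H-M,\qquad \Psi_s=Q\Big[b_s(A_s-z_s)+B_s+\chi+\sum_{s'<s}(B_{s'}+C_{s'})\Big]. \tag{4}$$

For either kind of constraint $\ell$, write $\Psi_\ell=\sum_N\alpha_{\ell N}N+\kappa_\ell\chi+\text{const}$ and $R_\ell^2=\kappa_\ell R^2$.

Each $\alpha_{\ell N}/\omega$ is a nonnegative integer. Expanding the product $e^{\Psi_\ell}$ therefore gives $e^{\Psi_\ell(x)}=\int e^{\langle\xi,x\rangle}\nu_\ell(d\xi)$, where $\nu_\ell$ is a finite positive combination of Gaussians with covariance $R_\ell^2I$. The probability measure $e^{\langle\xi,x\rangle-\Psi_\ell(x)}\nu_\ell(d\xi)$ is the law of

$$\xi=G^\top\lambda+R_\ell^2x+R_\ell\zeta,\qquad\zeta\sim\mathcal N(0,I_d). \tag{5}$$

Here each feature $i\in I_N$ undergoes $\alpha_{\ell N}/\omega$ independent trials with success probability $1-e^{-\phi_N(\langle g_i,x\rangle)}$, and $\lambda_i$ is $r_N$ times its number of successes.

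**The hard function.** Given $G$, draw for each $\ell$ an independent Poisson process of pairs $(\xi,u)$ with intensity $\nu_\ell(d\xi)e^{-u}du$. Each pair is a *facet* $x\mapsto\langle\xi,x\rangle+u$. Let $F_\ell$ be the supremum of these facets.

At a fixed $x$, the facet values form a Poisson process of intensity $e^{\Psi_\ell(x)-v}dv$, with independent slopes of law (5). In particular, $F_\ell(x)-\Psi_\ell(x)$ is a standard Gumbel variable. Since $\int e^{|\xi|^2/(4R_\ell^2)}d\nu_\ell<\infty$, almost surely

$$\sup_x\big(F_\ell(x)-R_\ell^2|x|^2\big)<\infty. \tag{6}$$

Give every cap weight $w_\ell=1$ and gate $s$ weight $w_\ell=H^{-s}$. Define

$$f_0=\max\Big\{0,\ W(\chi-\tfrac12),\ \max_\ell w_\ell F_\ell\Big\},\qquad f=f_0*\beta+\mu(|x|^2-4), \tag{7}$$

where $\beta$ is a smooth symmetric probability density supported in the ball of radius $\iota/2$. Then $f$ is $C^\infty$ and strongly convex. Its derivatives at $x$ are determined by $f_0$ on the ball of radius $\iota$ about $x$.

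**What a gradient can do.** We answer queries through a referee that reveals facets one at a time. A revealed facet $\tau$ has a constraint $\ell_\tau$, a slope $\xi_\tau$, and a query $x_\tau$ at which it was revealed. Write $R_\tau=R_{\ell_\tau}$ and $\bar x=x/|x|$. For a query $x$, define

$$\rho_\tau=\langle\bar x_\tau,\bar x\rangle,\qquad \rho'_\tau=\frac{\langle\xi_\tau,x\rangle}{R_\tau^2},\qquad m_N(x)=\sum_\tau\alpha_{\ell_\tau N}\big[k_N(\rho'_\tau)-k_N(\rho_\tau)\big], \tag{8}$$

where $\tau$ ranges over the facets revealed at earlier queries. The *shift* $m_N$ will turn out to be the entire effect on $N$ of moving along known gradients.

Call $x$ *regular* if $-H^2\le\chi(x)\le1$ and every $\rho'_\tau\le1+1/H$. At a regular query, the referee receives the *readings*

$$Y_N(x)=N(x)-m_N(x)+\Gamma^{-1}\cdot(\text{a fresh standard normal}).$$

It forms $\widehat\Psi_N$ by substituting $m_N$ for $N$ in (4), and $\widehat\Psi_s$ by substituting $m_N+Y_N$ for each field. It also computes

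$$q_s=\chi+\sum_{s'<s}(m_{B_{s'}}+m_{C_{s'}}).$$

To *examine* a constraint at $x$ is to reveal its highest unrevealed facet there.

> **Algorithm 1: The referee's response to a query $x$**
>
> 1. If $x$ is not regular, go to step 4.
> 2. Examine every cap. If some $\widehat\Psi_N>M$, go to step 4.
> 3. For $s=1,\dots,S+1$:
>    - If $q_s<-M^4b_s$, go to step 4.
>    - Otherwise $x$ *visits* gate $s$. Examine gate $s$, and go to step 4 if $\widehat\Psi_s>M$.
> 4. Let $\widehat f_0$ be $f_0$ with all unrevealed facets deleted. Return $\widehat f_0$ on the ball of radius $\iota$ about $x$.

We allow the algorithm to choose its queries as arbitrary functions of its random seed and the revealed facets. This interaction is the *real run*.

**The ideal run.** Suppose earlier examinations of $\ell$ revealed values $v_\tau$ at points $x_\tau$. The *explored set* consists of all $(\xi,u)$ with $\langle\xi,x_\tau\rangle+u\ge v_\tau$ for some such $\tau$. Given $G$ and the past, the unrevealed facets form the original Poisson process restricted to the complement of this set.

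An examination can therefore be simulated as in [17]. Let $U_1<U_2<\cdots$ be a fresh unit-rate Poisson process. The $j$th *draw* is the facet with value $\Psi_\ell(x)-\log U_j$ at $x$ and an independent slope of law (5). Discard draws that lie in the explored set, and reveal the first that does not. Each examination adds a unit exponential to the intensity of the explored set, so the expected number of discards is at most $T$. We stop after $M$ draws, which changes the run with probability $o(1)$.

The *ideal run* makes two changes to this simulation. The draws use $\widehat\Psi_\ell$ in place of $\Psi_\ell$. The readings are

$$Y_N(x)=Z_N(\bar x)+\Gamma^{-1}\cdot(\text{a fresh standard normal}),$$

where the $Z_N$ are independent centered Gaussian fields on the sphere with covariances $k_N$, independent of $G$.

## 3 Performance analysis

A query at $x$ returns $f(x)$ and the derivatives of $f$ of all orders at $x$. Let $\mathcal F_p$ be the class of $C^\infty$, strongly convex functions with $p\le p(f)\le2p$.

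**Theorem 1.** *For all $p,\varepsilon\in(0,1/10]$ there is $d_0$ such that the following holds for every admissible $P_0$ in dimension $d\ge d_0$, and in particular for every log-concave density. Consider a randomized algorithm that knows $P_0$ and $p$ and makes at most $T$ queries.*

*(a) If its output satisfies $|\hat p/p(f)-1|\le\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F_p$, then*

$$T>\frac1{250\,p\,\varepsilon^2}.$$

*(b) If the law of its output is within total variation $1/3$ of $P_0(\,\cdot\mid f\le0)$ for every $f\in\mathcal F_p$, then $T>\frac1{10p}-1$.*

Both bounds are tight. Naive Monte Carlo achieves (a) with $\lceil3/(p\varepsilon^2)\rceil$ queries, and rejection sampling achieves (b) with $\lceil2/p\rceil$.

The proof uses four propositions. The first describes the failure set through the set of typical failures

$$\mathcal B=\{x:\ f_0(x)=0,\ |\chi(x)|\le1,\ |N(x)|\le M\text{ for every field }N\}.$$

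**Proposition 2.** *In probability, $p(f)\to3p\,\Phi(\theta)$ and $P_0(\{f\le0\}\setminus\mathcal B)\to0$.*

**Proposition 3.** *(i) The joint laws of the seed, queries, readings and revealed facets in the real and ideal runs are within total variation $o(1)$.*

*(ii) In the real run, with high probability, every answer agrees with $f_0$, and every query that lies in $\mathcal B$ visits gate $S+1$.*

We measure distances between regular queries by $|\bar x-\bar x'|$. Put $\delta_s=\Gamma^{-2}/r_{A_s}$. Let $K_s$ be the largest number of visits to gate $s$ whose pairwise distances exceed $\delta_s$.

**Proposition 4.** *In the ideal run, $\mathbb EK_{S+1}\le6pT+o(1)$.*

**Proposition 5.** *Let $\mathcal L_\theta$ be the law of the algorithm's output in the ideal run. Then $D_{\rm KL}(\mathcal L_0\|\mathcal L_{3\varepsilon})\le9\varepsilon^2\,\mathbb E_{\theta=0}K_{S+1}$.*

See Appendices A–C for the proofs. Informally, Proposition 4 says that an algorithm reaches the last gate at most a constant factor more often than independent sampling does. Proposition 5 says that each arrival is worth at most two Gaussian observations of $\theta$.

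**Proof of Theorem 1.** By Proposition 2, $f\in\mathcal F_p$ with high probability for both values of $\theta$.

(a) Suppose $T=\lfloor1/(250p\varepsilon^2)\rfloor$ queries suffice. We have

$$\frac{\Phi(3\varepsilon)}{\Phi(0)}\ge1+2.28\,\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$

Thresholding $\hat p$ therefore identifies $\theta$ with probability at least $2/3-o(1)$ under each hypothesis. By Proposition 3, the total variation distance between $\mathcal L_0$ and $\mathcal L_{3\varepsilon}$ is at least $1/3-o(1)$. Propositions 4 and 5 and Pinsker's inequality bound it by $\sqrt{27p\varepsilon^2T}+o(1)\le0.329+o(1)$, a contradiction.

(b) Suppose $T=\lfloor1/(10p)\rfloor-1$ queries suffice, and submit the output as one more query. By Proposition 2, it lies in $\mathcal B$ with probability at least $2/3-o(1)$. Proposition 3 then gives $\mathbb EK_{S+1}\ge2/3-o(1)$ in the ideal run. Proposition 4 gives $\mathbb EK_{S+1}\le0.6+o(1)$, a contradiction. ∎

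**Overall efficiency.** The measure of efficiency in [1] is relative mean-square error times cost. Suppose an estimator has relative mean-square error at most $v\le1/300$ on $\mathcal F_p$ in every dimension. Markov's inequality and Theorem 1 with $\varepsilon=\sqrt{3v}$ give $vT\ge1/(750p)$. No estimator therefore has dimension-free efficiency $\log^2(1/p)$, or even $o(1/p)$.

This does not contradict the analysis in [1], which assumes well-mixed chains. It quantifies that assumption. With $O(\log(1/p))$ bridges and $O(\log(1/p)/\varepsilon^2)$ particles, the method needs $\Omega(1/(p\log^2(1/p)))$ simulator calls per particle and bridge on some convex problems. Learned warps, surrogate models and exact Hessians do not change this.

## 4 Conclusion

For convex failure sets, gradients make falsification exponentially cheaper than random search. Without a bound on the dimension, they improve worst-case sampling and estimation by at most a constant factor. A guarantee that beats naive Monte Carlo must therefore involve something beyond rarity, convexity and differentiability, such as the dimension or quantitative regularity of $f$. Our instances have very large dimension and condition number. The theorem does not exclude a gradient method with cost polynomial in $\log(1/p)$ and $\log d$, and we leave that question open.

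## Broader Impact

On the instances constructed here, the safety score is convex and failures are easy to find, yet every inexpensive estimate of their rate is unreliable. Success at finding failures is thus not by itself evidence that a risk estimate is accurate. The result concerns the worst case and does not dispute the gains observed on particular systems.

## A The failure probability

We prove Proposition 2. Let $X,X'\sim P_0$ be independent of each other and of the construction. By (2), $\mathbb E\chi(X)^2\le d^{-0.1}$ and $\mathbb E\langle X,X'\rangle^2=1/d$.

Given $X$ and $X'$, the pair $(N(X),N(X'))$ is a sum over a Poisson process, minus a constant. Its mean vanishes as $d\to\infty$. As $D\to\infty$ with $M$ fixed, (3) gives limiting variances $1$ and covariance $k_N(0)$, and the third absolute moment of the jump measure is $O(D^{-1/2})$. Finally, $k_N(0)\to0$ as $M\to\infty$. By Lyapunov's theorem, all the variables $N(X)$ and $N(X')$ converge jointly to independent standard normals.

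It follows that $\Psi_N(X)\to-\infty$ and $\Psi_s(X)/(Qb_s)=A_s(X)-z_s+o_P(1)$. Since $F_\ell(X)-\Psi_\ell(X)$ is Gumbel, the event $\{f_0(X)=0\}$ agrees with $\{A_s(X)\le z_s\text{ for all }s\}$ up to probability $o(1)$.

The same holds for $\{f(X)\le0\}$. Indeed, $f\ge f_0-4\mu$ by Jensen's inequality. Conversely, $f_0(x)=0$ implies $|x|<2$, and hence $f(x)<0$ for small $\iota$. Dominated convergence gives the claim.

These statements also apply to $X'$. Therefore

$$\mathbb E\,p(f)\to3p\Phi(\theta),\qquad \mathbb E\,p(f)^2\to(3p\Phi(\theta))^2,\qquad \mathbb P(f(X)\le0,\ X\notin\mathcal B)\to0.$$

Chebyshev's and Markov's inequalities finish the proof. ∎

## B Reduction to the ideal run

We use two more runs, both with $\widehat\Psi_\ell$ in the draws. The *hybrid run* has the real readings. The *reference run* has independent standard normal readings.

Choose orthonormal vectors $e_1,\dots,e_T$ so that $e_1,\dots,e_t$ depend only on the first $t$ queries and span a space containing them. Let $\Pi_t$ be the projection onto this space. When pairing a query with a vector in $\mathbb R^T$, we use its coordinates in this basis.

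### B.1 Two lemmas on adaptive queries

**Lemma 6.** *Fix $M,D,H$ and let $d\to\infty$. In each of the four runs there are independent vectors $h_i\sim\mathcal N(0,I_T)$, one for each feature, such that every query with $|x|\le2$ satisfies*

$$\langle g_i,x\rangle=\langle h_i,x\rangle+\sum_\tau\lambda_{\tau i}\big(\rho'_\tau-\langle x_\tau,x\rangle\big)+O_P(R^{-1/2}). \tag{9}$$

*The error is zero if all the $\lambda_{\tau i}$ in the sum vanish. Also, $\langle\xi_\tau,x_\tau\rangle/R_\tau^2=1+O_P(R^{-1/2})$. The run can be generated from the $h_i$ so that a feature with no successful trial affects it only through its failed trials and the field values.*

*Proof.* Constants here may depend on $M,D,H$. Condition on the numbers of features. At query $t$, expose $Ge_t$, and expose $\lambda$ and $\Pi_t\xi$ for every draw made there. These determine the field values and trial probabilities. Together with the values of the draws, they also determine the discards.

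The remaining component $(I-\Pi_t)(G^\top\lambda+R_\ell\zeta)$ is used only for revealed draws. It is a linear observation of $G$ in independent Gaussian noise. By induction, given the history before query $t$, the columns of $G$ in an orthonormal basis of the range of $I-\Pi_{t-1}$ are independent Gaussians. In particular,

$$Ge_t=\Sigma_t\sum_\tau\lambda_\tau\frac{\langle\xi_\tau,e_t\rangle}{R_\tau^2}+\Sigma_t^{1/2}h^t,\qquad \Sigma_t=\Big(I+\sum_\tau\frac{\lambda_\tau\lambda_\tau^\top}{R_\tau^2}\Big)^{-1}, \tag{10}$$

where $h^t$ is standard Gaussian and independent of that history. Put $h_i=(h^1_i,\dots,h^T_i)$.

We may draw all the $h_i$ in advance, define $Ge_t$ by (10), and draw the remaining component of each revealed slope from its conditional Gaussian law. That law involves only the earlier slopes and the nonzero coordinates of the vectors $\lambda$. Moreover, $\Sigma_t$ is the identity outside the supports of the $\lambda_\tau$. This proves the assertions about features without successes.

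For the estimates, note that $|\lambda_\tau|=O_P(1)$. Hence

$$\|\Sigma_t-I\|=O_P(R^{-2}),\qquad |\xi_\tau|/R_\tau^2=O_P(\sqrt d/R)=O_P(R^{3/2}).$$

Replacing $\Sigma_t$ by $I$ in (10) thus costs $O_P(R^{-1/2})$, and $|Ge_t|=O_P(R^{3/2})$. If $\tau$ was revealed at query $t(\tau)$, then (5) gives

$$\Pi_{t(\tau)}\xi_\tau/R_\tau^2=x_\tau+O_P(R^{-1/2}).$$

Now expand $x$ in the basis $(e_t)$ and apply (10). The coefficient of $\lambda_\tau$ is $\langle\xi_\tau,(I-\Pi_{t(\tau)})x\rangle/R_\tau^2$, which gives (9). The last estimate in the lemma follows because regularity gives $|x_\tau|^2=1+O(R^{-2})$. ∎

**Lemma 7.** *In the ideal run there is a random variable $J$, tight uniformly in the auxiliary parameters, such that for all fields and all regular queries,*

$$|Y_N(x)|\le J,\qquad |Y_N(x)-Y_N(x')|\le J\big(r_N|\bar x-\bar x'|+\Gamma^{-1}\big).$$

*Proof.* Represent $Z_N(v)$ as an isonormal Gaussian process evaluated at a unit vector $\psi(v)$ in a Hilbert space. The form of $k_N$ gives $\|\psi(v)-\psi(v')\|\le r_N|v-v'|$.

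Apply Gram–Schmidt to the vectors $\psi(\bar x)$ in the order of the queries. Each new basis vector is determined by the earlier values of the process and by independent randomness. The values at these at most $T$ basis vectors are therefore independent standard normals. Cauchy–Schwarz, together with a bound on the reading noise, gives both inequalities. ∎

### B.2 Proof of Proposition 3(i)

In Steps 1–3, $M$ is fixed and constants may depend on it. We let $d\to\infty$ and then $D\to\infty$, and the resulting bounds do not depend on $H$. Regular queries have $|x|\to1$.

Work first in the reference run. Call a feature *sampled* if it succeeds in some trial. Let $\mathcal T$ be the $\sigma$-field generated by the seed, the readings, the exposed parts of the draws, the revealed facets, and the vectors $h_i$ of the sampled features. Features are treated as unlabeled points.

Fix a field $N$ and drop its subscript. Index all draws, including discarded ones, by $j$. Draw $j$ is made at $x_j$ for a constraint in which $N$ has coefficient $\alpha_j$. The number of draws is bounded.

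**Step 1: unsampled features.** The reference run never uses the field values. By Lemma 6 and successive Poisson thinning, given $\mathcal T$ the vectors of the unsampled features form a Poisson process with intensity

$$D\exp\Big(-\sum_j\frac{\alpha_j}\omega\phi(\langle h,x_j\rangle)\Big)\,\mathcal N(0,I_T)(dh),$$

independently for different fields. Consider their contribution to $N(x)$ at a regular query, including the centering constant. By (3), its conditional mean is

$$-\sum_j\alpha_jk(\langle\bar x_j,\bar x\rangle)+o(1). \tag{11}$$

Its conditional covariance at $x$ and $x'$ is $k(\langle\bar x,\bar x'\rangle)+o(1)$. The third absolute moment of its jump measure is $O(D^{-1/2})$. These estimates are uniform in the queries. Hence the centered contributions converge conditionally to the Gaussian field, uniformly in bounded-Lipschitz distance.

**Step 2: sampled features.** Realize the trials with independent uniform variables. When the errors in (9) are at most 1, every regular query satisfies

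$$ae^{r\langle g_i,x\rangle}\le\bar\phi_i:=O(D^{-1/2})\,e^{2r|h_i|},$$

because $\lambda_{\tau i}$ is nonnegative and bounded and $\rho'_\tau\le2$. This bounds both $\phi(\langle g_i,x\rangle)$ and every success probability.

Features with two or more successes therefore contribute $O(D\,\mathbb E\bar\phi_i^3)=O(D^{-1/2})$ in expectation. The same bound covers the error from replacing $\phi(y)$ by $ae^{ry}$ on all sampled features.

Let $\mathcal I_j$ be the set of features first sampled in draw $j$. Given the past, their vectors form a Poisson process. By (3), for each fixed unit vector $v$,

$$\frac a\omega\sum_{i\in\mathcal I_j}e^{r\langle h_i,v\rangle}=\alpha_jk(\langle\bar x_j,v\rangle)+o_P(1),$$

since the conditional variance is $O(D^{-1/2})$. The Lipschitz constant of the left side on the ball of radius 2 in $\mathbb R^T$ has bounded expectation. The approximation is thus uniform in $v$, and applies to adaptively chosen queries.

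Put $c_j=\rho'_j-\rho_j\le3$ if draw $j$ was revealed before the query $x$, and $c_j=0$ otherwise. By (9), a feature in $\mathcal I_j$ with exactly one success satisfies $\langle g_i,x\rangle=\langle h_i,x\rangle+rc_j+o_P(1)$. The sampled features therefore contribute

$$\sum_j\alpha_jk(\langle\bar x_j,\bar x\rangle+c_j)+o_P(1).$$

Adding (11) gives $m_N(x)+o_P(1)$, with a $\mathcal T$-measurable error.

**Step 3: change of measure.** Let $\mathbf Y$, $\mathbf E$ and $\mathbf Z$ be the vectors of the values $Y_N(x)$, $N(x)-m_N(x)$ and $Z_N(\bar x)$ over all fields and regular queries. Here the Gaussian fields are independent of the reference run. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. On $\mathcal T$, the hybrid and ideal runs have the following densities relative to the reference run:

$$\Lambda_{\rm hyb}=\frac{\mathbb E[\varphi_{1/\Gamma}(\mathbf Y-\mathbf E)\mid\mathcal T]}{\varphi_1(\mathbf Y)},\qquad \Lambda_{\rm id}=\frac{\mathbb E[\varphi_{1/\Gamma}(\mathbf Y-\mathbf Z)\mid\mathcal T]}{\varphi_1(\mathbf Y)}.$$

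The function $\varphi_{1/\Gamma}$ is bounded and Lipschitz. Steps 1 and 2 therefore give $\Lambda_{\rm id}-\Lambda_{\rm hyb}\to0$ in probability.

For each $y$, the density $\Lambda_{\rm id}$ is bounded on $\{|\mathbf Y|\le y\}$. By Lemma 7, the complement has uniformly small probability in the ideal run when $y$ is large. Hence the total variation distance $\mathbb E(\Lambda_{\rm id}-\Lambda_{\rm hyb})_+$ tends to zero.

**Step 4: hybrid versus real.** Now let $M\to\infty$ as well. By Step 3 and Lemma 7, $N-m_N=O_P(1)$ at the regular queries of the hybrid run. Thus $\widehat\Psi_N-\Psi_N=O_P(\omega)$ for caps. For gates, $\widehat\Psi_s-\Psi_s=O_P(Qb_1/\Gamma)=O_P(1/M)$.

Shifting a log-rate by $\Delta$ changes the law of the first $M$ draw values by $O(\sqrt M|\Delta|)$ in total variation. This follows from Pinsker's inequality for $M$ independent exponentials. We can therefore couple the hybrid and real runs, with the same features, so that they agree with high probability. This proves (i).

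The coupling also shows that in the real run, with high probability,

$$|N-m_N|\le M\quad\text{and}\quad|\widehat\Psi_\ell-\Psi_\ell|\le1\quad\text{at every regular query.} \tag{12}$$

∎

### B.3 Proof of Proposition 3(ii)

By (6), for large $W$ the term $W(\chi-\frac12)$ dominates all weighted facets on $\{\chi\ge3/4\}$ with high probability. This handles queries with $\chi(x)>1$.

For the other queries, put $\bar\rho=\max(0,\max_\tau\rho'_\tau)$. With high probability, (12) and the following three statements hold at all of them.

- **(E1)** $|\Psi_\ell(x)-\kappa_\ell\chi(x)|\le H^{1/4}(1+\bar\rho)$. This follows from (9), from $\lambda\ge0$, and from $0\le\phi_N(y)\le1+r_Ny_+$, since $H\gg D$.
- **(E2)** No previously unrevealed facet of $\ell$ exceeds $\Psi_\ell(x)+M/2$ at $x$. The conditional intensity of such facets is at most $e^{-M/2}$. With (E1), their values are at most $H^{1/3}(1+\bar\rho)$.
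- **(E3)** Each examination reveals a value $v\ge\Psi_\ell(x)-\log(2M)$, and the remaining unrevealed facets of $\ell$ lie below $v-1/H$ at $x$. The first claim holds when $U_M\le2M$. The conditional intensity of facets violating the second is then at most $2M(e^{1/H}-1)$.

We claim that at step 4 of Algorithm 1, every weighted unrevealed facet has value at most $\widehat f_0(x)-H^{-S-2}$. For examined constraints, this is (E3). The unexamined constraints fall into four cases.

*Case 1: $\bar\rho>1+1/H$.* Let $\tau$ attain $\bar\rho$. By Lemma 6, the value of this revealed facet at $x$ is

$$v_\tau+\langle\xi_\tau,x-x_\tau\rangle\ \ge\ v_\tau+R_\tau^2\Big(\bar\rho-1-\frac1{2H}\Big)\ \ge\ v_\tau+\frac{R^2(1+\bar\rho)}{6H^2}.$$

By (E1) and (E3), $v_\tau$ is bounded below independently of $R$. For large $R$, the weighted value exceeds the bound in (E2) by at least 1. In particular, $f_0(x)>0$.

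*Case 2: $\bar\rho\le1+1/H$ and $\chi<-H^2$.* By (E1), every $\Psi_\ell\le-M$. The claim follows from (E2) and $\widehat f_0\ge0$.

*Case 3: the referee stops because $\widehat\Psi_\ell>M$.* By (12) and (E3), the facet just revealed for $\ell$ has value at least 1, so $f_0(x)>0$. Every unexamined constraint has weight at most $w_\ell/H$ and unrevealed values at most $3H^{1/3}$. The claim follows.

*Case 4: the referee stops because $q_s<-M^4b_s$.* As in Case 2, it suffices to show $\Psi_{s'}\le-M$ for all $s'\ge s$. If $\chi<-H$, this follows from (E1). Otherwise, having passed step 2 implies $\omega m_N-1-M\le M$, so

$$m_N\le3M^3\quad\text{for every field }N. \tag{13}$$

By (4) and (12), $\Psi_{s'}/Q\le q_s+O(b_sM^3)\le-M$. This proves the claim.

Consider $\widehat f_0$ and the maximum of $-1$ and the weighted unrevealed facets. Both functions are convex and lie between $-1$ and $f_0$. Their Lipschitz constants near $x$ are therefore controlled by $1+\sup_{|y|\le3}f_0(y)$, whose law does not depend on the algorithm. For small $\iota$, with high probability the gap stays positive on the ball of radius $\iota$ about $x$. Hence $\widehat f_0=f_0$ there.

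Finally, let a query $x$ lie in $\mathcal B$. Cases 1 and 3 are impossible because $f_0(x)=0$. Since $|\chi(x)|\le1$, the query is regular. By (12), $|m_N|\le2M$ for all $N$, which excludes Case 4. Thus $x$ visits every gate. ∎

## C Analysis of the ideal run

### C.1 Proof of Proposition 4

Fix $s\le S$ and put $\Delta_s=\Gamma/r_{A_s}$, so that $\delta_{s+1}=\Gamma\Delta_s$. A visit to gate $s$ is a *root* if it is farther than $\Delta_s$ from all earlier visits to gate $s$. A root $x_0$ is *blocked* if $Y_{A_s}(x_0)>z_s+4/M$.

The next lemma shows that gradients collected at a blocked root cannot by themselves repair it. It holds on the event $J\le M$ of Lemma 7, which has high probability.

**Lemma 8.** *Suppose $J\le M$ and a visit $x$ to gate $s+1$ lies within $\delta_s$ of a blocked root $x_0$. Then some visit to gate $s$ has distance in $(\delta_s,\Delta_s/2]$ from $x_0$.*

*Proof.* Write $A,B,C$ for $A_s,B_s,C_s$, and evaluate all shifts at $x$. Since $x$ visits gate 1, we have $\chi(x)\ge-M^4b_1\ge-H$. So (13) holds, and $q_s\le O(M^3)$. Since $x$ visits gate $s+1$,

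$$q_s+m_B+m_C=q_{s+1}\ge-b_s/M,\qquad \widehat\Psi_s\le M.$$

The first inequality and (4) give

$$\widehat\Psi_s/Q\ \ge\ b_s(m_A+Y_A(x)-z_s)-b_s/M-O(M^3).$$

Also, $m_B-m_C=q_{s+1}-q_s-2m_C$. Since $b_s\ge M^{10}$, we obtain

$$m_A+Y_A(x)\le z_s+2/M,\qquad m_B-m_C\ge-b_s/2. \tag{14}$$

Facets of later gates contribute equally to $m_B$ and $m_C$. Facets of earlier gates contribute to neither, and cap facets contribute $O(\omega)$. From here on, sums range over the at most $T$ facets of gate $s$ revealed before $x$. The second inequality in (14) gives

$$\sum_\tau k_B(\rho'_\tau)\ \ge\ \sum_\tau k_B(\rho_\tau)-1/M. \tag{15}$$

Suppose the conclusion fails. Then each $x_\tau$ is either within $2\delta_s$ of $x$ or farther than $\Delta_s/3$ from it. Let $n$ be the number of the first kind. By the choice of frequencies,

$$\sum_\tau k_B(\rho_\tau)\ge n-O(\Gamma^{-2}),\qquad \sum_\tau k_A(\rho_\tau)\le n+Te^{-\Gamma^2/18}.$$

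Regularity gives $k_B(\rho'_\tau)\le e^{r_B^2/H}=1+o(1)$. At least $n$ facets must therefore satisfy $k_B(\rho'_\tau)\ge1/(2T)$. Otherwise the left side of (15) would be at most $n-1/2+o(1)$. For each of these facets,

$$k_A(\rho'_\tau)=k_B(\rho'_\tau)^{1/\Gamma^2}\ge1-\Gamma^{-2}\log(2T).$$

The field $A$ occurs only in gate $s$ and in its own cap. Hence

$$m_A\ge-Qb_s\,O(\Gamma^{-2})-O(\omega)\ge-1/M.$$

By (14), $Y_A(x)\le z_s+3/M$. Lemma 7 then gives $Y_A(x_0)\le z_s+4/M$, which contradicts the assumption that $x_0$ is blocked. ∎

**Counting visits.** Let $n_s$ be the number of roots, and $n_s'$ the number of blocked roots. Choose $K_{s+1}$ visits to gate $s+1$ with pairwise distances above $\Gamma\Delta_s$. Each is also a visit to gate $s$, so it lies within $T\Delta_s$ of a root. Hence $K_{s+1}\le n_s$.

Assume $J\le M$. At most $n_s-n'_s$ of the chosen visits lie within $\delta_s$ of an unblocked root. For each remaining chosen visit $y$, we find a visit to gate $s$ that is within $\Delta_s$ of $y$ and farther than $\delta_s$ from every root:

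- If $y$ is within $\delta_s$ of a blocked root, take the visit supplied by Lemma 8. It is far from the other roots because roots are more than $\Delta_s$ apart.
- Otherwise, take $y$ itself.

These visits, together with the roots, have pairwise distances above $\delta_s$. Therefore

$$K_s\ \ge\ n_s+\big(K_{s+1}-(n_s-n'_s)\big)\ =\ K_{s+1}+n'_s. \tag{16}$$

**The rate of blocking.** The referee uses $Y_{A_s}$ only at visits to gate $s$. Whether a query is a root is decided before its own reading of $A_s$ is used.

Condition on everything used so far. The reading at a new root has covariance at most $e^{-\Gamma^2/2}$ with each earlier used reading of $A_s$. The inverse covariance matrix of those readings has norm at most $\Gamma^2$. If they are bounded by $M$, the new reading is thus conditionally normal with mean $o(1)$ and variance $1+o(1)$.

The root is then blocked with conditional probability $\eta-o(1)\ge\eta-\eta^2$. Summing over queries gives $\mathbb En'_s\ge(\eta-\eta^2)\mathbb En_s-o(1)$. Combining this with (16) and $n_s\ge K_{s+1}$,

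$$\mathbb EK_s\ge(1+\eta-\eta^2)\,\mathbb EK_{s+1}-o(1).$$

Finally, $K_1\le T$ and $(1+\eta-\eta^2)(1-\eta)\ge1-2\eta^2$. Hence

$$\mathbb EK_{S+1}\le\frac{(1-\eta)^S\,T}{1-2S\eta^2}+o(1)\le6pT+o(1).$$

∎

### C.2 Proof of Proposition 5

The slope law (5) does not depend on $\theta$. The ideal run therefore depends on $\theta$ only through the observations $Y_{A_{S+1}}(x)-\theta$ at visits to the last gate. Let $v_1,v_2,\dots$ be the directions of these visits. Write $k=k_{A_{S+1}}$, and put

$$\Omega_0=\big(k(\langle v_i,v_j\rangle)\big)_{ij},\qquad\Omega=\Omega_0+\Gamma^{-2}I.$$

Given the past, each observation is Gaussian, with a variance that does not depend on $\theta$ and a mean that is affine in $\theta$. By the Cholesky factorization of $\Omega$, the conditional divergences along any sequence of visits sum to $\frac12(3\varepsilon)^2\,\mathbf 1^\top\Omega^{-1}\mathbf 1$. By the chain rule and data processing, it suffices to show that $\mathbf 1^\top\Omega^{-1}\mathbf 1\le2K_{S+1}$.

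The kernel $k^{1/2}$ is positive definite, so it is represented by unit vectors $\psi(v)$ in a Hilbert space. The rank-one projections $\mathsf P(v)=\psi(v)\otimes\psi(v)$ then satisfy $\langle\mathsf P(v),\mathsf P(v')\rangle_{\rm HS}=k(\langle v,v'\rangle)$.

Take a largest set of visits with pairwise distances above $\delta_{S+1}$. Each $v_i$ is within $\delta_{S+1}$ of some member $v_i'$, so $\|\mathsf P(v_i)-\mathsf P(v'_i)\|_{\rm HS}\le\Gamma^{-2}$.

For any real vector $c$, the operator $\sum_ic_i\mathsf P(v'_i)$ has trace $\mathbf 1^\top c$ and rank at most $K_{S+1}$. If there is at least one visit, it follows that

$$\frac{|\mathbf 1^\top c|}{\sqrt{K_{S+1}}}\ \le\ \Big\|\sum_ic_i\mathsf P(v'_i)\Big\|_{\rm HS}\ \le\ \sqrt{c^\top\Omega_0c}+\sqrt T\,\Gamma^{-2}|c|\ \le\ \sqrt{2\,c^\top\Omega c}.$$

Taking $c=\Omega^{-1}\mathbf 1$ gives the required bound. If there are no visits, both sides of that bound are zero. ∎
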